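\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Yildirim}{Y{\i}ld{\i}r{\i}m}
\DeclareMathOperator{\sgn}{sgn}

\title{On Minimum-Norm Points and Exact RLT and SDP-RLT Relaxations of Box-Constrained Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing a quadratic function over the unit box is NP-hard, and lower bounds are commonly computed from the RLT (Reformulation-Linearization Technique) and SDP-RLT relaxations. Qiu and \Yildirim\ described algebraically all instances on which each of these bounds is exact. We give a short, self-contained proof of their descriptions. Among the affine underestimators obtained by averaging McCormick bounds, we select one with the shortest gradient. The signs of this gradient give a half-integral optimal solution of the RLT relaxation, and the same underestimator gives optimal multipliers. Both descriptions of exact RLT relaxations then follow by rounding. A second minimum-norm step gives the description of exact SDP-RLT relaxations. No duality theorem is invoked.
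\end{abstract}

\noindent\textbf{\textit{Keywords---}} Box-constrained quadratic programming, McCormick inequalities, Semidefinite relaxation, Minimum-norm point

\medskip
\noindent\textbf{AMS Subject Classification:} 90C20, 90C22, 90C26

\section{Introduction}

Given a symmetric matrix $Q\in\cS^n$ and a vector $c\in\R^n$, consider the problem
\[
\textrm{(BoxQP)}\quad \ell^*=\min_{x\in F}q(x),\qquad q(x)=\tfrac12x^TQx+c^Tx,\qquad F=[0,1]^n.
\]
Since this problem is NP-hard, it is useful to know when a convex relaxation already delivers $\ell^*$.

\subsection{RLT and SDP-RLT Relaxations}

Replace each product $x_ix_j$ by a variable $X_{ij}$. The McCormick inequalities~\cite{McC}, without and with a semidefinite constraint, define the compact sets
\begin{align*}
\cF_R&=\{(x,X)\in F\times\cS^n:\ \max\{0,x_i+x_j-1\}\le X_{ij}\le\min\{x_i,x_j\}\ \textrm{ for all } i,j\},\\
\cF_{RS}&=\{(x,X)\in\cF_R:\ X-xx^T\succeq0\}.
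\end{align*}
The RLT and SDP-RLT relaxations minimize $\frac12\langle Q,X\rangle+c^Tx$ over $\cF_R$ and $\cF_{RS}$, respectively. Their optimal values satisfy
\begin{equation}\label{chain}
\ell_R^*\le\ell_{RS}^*\le\ell^*,
\end{equation}
and a relaxation is \emph{exact} if its value equals $\ell^*$. Minimizing over $X$ alone gives the function
\begin{equation}\label{ellR}
\ell_R(x)=\min_X\left\{\tfrac12\langle Q,X\rangle+c^Tx:\ (x,X)\in\cF_R\right\},\qquad x\in F,
\end{equation}
whose minimum over $F$ is $\ell_R^*$. At a vertex $v$ of $F$, the McCormick inequalities force $X=vv^T$, so $\ell_R(v)=q(v)$.

\subsection{Motivation and Contributions}

The main result of Qiu and \Yildirim~\cite{QY} is a complete description of the exact instances of both relaxations. For the RLT relaxation, it takes two forms: one compares values of $\ell_R$ at half-integral points, and the other uses multipliers at a vertex. For the SDP-RLT relaxation, it uses multipliers at an arbitrary point of $F$. These are Propositions~4.1--4.3, Corollary~4.4, and Proposition~5.1 of~\cite{QY}, whose numbering we take from the March 2023 preprint. We prove all of them with fewer ingredients.

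\begin{enumerate}
\item One minimum-norm choice produces both a half-integral minimizer of $\ell_R$ and a polynomial identity that proves its optimality (Proposition~\ref{flat}). This replaces the iterative perturbation argument of~\cite{QY} as well as linear programming duality.
\item The zeros of this identity survive rounding to a vertex. Both RLT descriptions follow (Proposition~\ref{rlt}), without the KKT conditions of (BoxQP) or an analysis of where $\ell_R$ agrees with $q$.
\item The SDP-RLT description follows from one projection onto a cone of polynomials (Proposition~\ref{sdp}), without a dual program, an underestimator, or second-order conditions.
\end{enumerate}

Section~\ref{sec:cert} rewrites the multiplier conditions as a polynomial identity. Sections~\ref{sec:rlt} and~\ref{sec:sdp} treat the two relaxations and the instance generators of~\cite{QY}. Section~\ref{sec:disc} contains an example and two remarks, and Section~\ref{sec:end} sums up.

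\subsection{Literature Review}

The closest works are~\cite{QY} and its sequel~\cite{QY2}. The latter treats RLT relaxations over general polyhedra by means of their polyhedral structure, linear programming duality, and underestimators. More recent papers address different questions, such as the size of the gap for submodular instances~\cite{ZW} and the sparsity patterns for which the two relaxations coincide~\cite{WSNK}.

Half-integrality is classical in the binary setting~\cite{HHS,Pad}. It can be proved by examining active constraints~\cite{Pad} or by decomposing a point into its threshold roundings, as in the Lov\'asz extension (see~\cite[Section~2]{Kol}). Either argument could replace the perturbation argument of~\cite{QY}. However, neither produces multipliers, so the duality step would remain.

Our proof borrows several ideas. The affine functions $m_t$ of Section~\ref{sec:rlt} are the minimization version of the \emph{roofs} of Hammer, Hansen, and Simeone~\cite{HHS}, with diagonal terms added. Their relation to nonnegative combinations of products of literals also comes from~\cite{HHS}. Reading a minimizer from the signs of a minimum-norm point is Fujishige's idea for submodular functions (see~\cite{FujBook}). Roof duality is an instance of bisubmodularity~\cite{Kol}, so Proposition~\ref{flat} is also related to the min-max theorem of~\cite{Fuj}. Viewing RLT multipliers as coefficients of a polynomial identity is standard~\cite{ST,Las}, and the projection in Section~\ref{sec:sdp} is the textbook argument behind Farkas' lemma. Our contribution is to combine these ideas into a direct proof, which assumes no result from any of these sources.

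\subsection{Notation}

We write $e$ for the all-ones vector, $V=\{0,1\}^n$, and $V^+=\{0,\frac12,1\}^n$, and we set $\sgn0=0$. Let $\cQ$ be the space of real polynomials in $x$ of degree at most two. For $f\in\cQ$, the number $f[x,X]$ is obtained by substituting $X_{ij}$ for each monomial $x_ix_j$. Thus, both relaxations minimize $q[x,X]$.

A \emph{bound factor} is one of the polynomials $x_j$ and $1-x_j$. A \emph{bound product} is a bound factor or a product of two, possibly equal, bound factors. We use the following three cones in $\cQ$:
\begin{align*}
\cP&=\{\textrm{nonnegative combinations of bound products}\},\\
\Sigma&=\left\{\tfrac12(\beta+2h^Tx+x^THx):\ \begin{bmatrix}\beta&h^T\\h&H\end{bmatrix}\succeq0\right\},\qquad \cK=\cP+\Sigma.
\end{align*}
All of their members are nonnegative on $F$.

\section{Optimality Conditions as Identities}\label{sec:cert}

In this section, we express the constraints and the multiplier conditions in terms of $\cP$ and $\cK$.

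The inequalities defining $\cF_R$ are precisely the linearized bound products. Moreover, $\sigma[x,X]\ge0$ for all $\sigma\in\Sigma$ if and only if $\left[\begin{smallmatrix}1&x^T\\x&X\end{smallmatrix}\right]\succeq0$, that is, $X-xx^T\succeq0$. Hence,
\begin{equation}\label{feas}
\begin{aligned}
\cF_R&=\{(x,X):\ f[x,X]\ge0\ \textrm{ for all } f\in\cP\},\\
\cF_{RS}&=\{(x,X):\ f[x,X]\ge0\ \textrm{ for all } f\in\cK\}.
\end{aligned}
\end{equation}

An \emph{SDP-RLT certificate} at $\hat x\in F$ consists of componentwise nonnegative $u,w\in\R^n$, $W,Z\in\cS^n$, and $Y\in\R^{n\times n}$, together with a matrix $\left[\begin{smallmatrix}\beta&h^T\\h&H\end{smallmatrix}\right]\succeq0$, such that
\begin{gather}
Q=W-Y-Y^T+Z+H,\qquad c=-u+w-We+Y^Te+h,\label{c1}\\
u^T(e-\hat x)=w^T\hat x=(e-\hat x)^TW(e-\hat x)=(e-\hat x)^TY\hat x=\hat x^TZ\hat x=0,\label{c2}\\
\beta+2h^T\hat x+\hat x^TH\hat x=0.\label{c3}
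\end{gather}
It is an \emph{RLT certificate} if $(\beta,h,H)=0$. These are the systems of~\cite[Proposition~5.1 and Corollary~4.4]{QY}, respectively.

\begin{lemma}\label{dict}
Let $\hat x\in F$. An SDP-RLT certificate at $\hat x$ exists if and only if $q-q(\hat x)\in\cK$, and then $\ell_{RS}^*=\ell^*=q(\hat x)$. An RLT certificate at $\hat x$ exists if and only if $q-q(\hat x)\in\cP$, and then $\ell_R^*=\ell^*=q(\hat x)$.
\end{lemma}

\begin{proof}
The members of $\cP$ are the polynomials
\begin{equation}\label{p}
p=u^T(e-x)+w^Tx+\tfrac12(e-x)^TW(e-x)+(e-x)^TYx+\tfrac12x^TZx
\end{equation}
with $u,w,W,Y,Z\ge0$. Let $\sigma\in\Sigma$ correspond to $(\beta,h,H)$. Condition \eqref{c1} says that $q-p-\sigma$ is constant. As every term is nonnegative at $\hat x$, conditions \eqref{c2}--\eqref{c3} say that $p(\hat x)+\sigma(\hat x)=0$. Together, they say that $q-q(\hat x)=p+\sigma$.

By \eqref{feas}, this identity gives $q[x,X]\ge q(\hat x)\ge\ell^*$ on $\cF_{RS}$, and on $\cF_R$ if $\sigma=0$. Now apply \eqref{chain}.
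\end{proof}

\section{Exact RLT Relaxations}\label{sec:rlt}

In this section, we solve the RLT relaxation of an arbitrary instance by a minimum-norm choice, and then read off when it is exact.

\subsection{Optimal Solutions of RLT Relaxations}

For each ordered pair $(i,j)$, including $i=j$, define two affine functions by
\[
(a_{ij},\,b_{ij})=\begin{cases}\frac12Q_{ij}\,(0,\ x_i+x_j-1),&Q_{ij}\ge0,\\[2pt] \frac12Q_{ij}\,(x_i,\ x_j),&Q_{ij}<0.\end{cases}
\]
Subtracting either of them from $\frac12Q_{ij}x_ix_j$ leaves $\frac12|Q_{ij}|$ times a bound product. This product is $x_ix_j$ or $(1-x_i)(1-x_j)$ in the first case, and $x_i(1-x_j)$ or $(1-x_i)x_j$ in the second. Minimizing entry by entry in \eqref{ellR} gives
\begin{equation}\label{max}
\ell_R(x)=c^Tx+\sum_{i,j}\max\{a_{ij}(x),b_{ij}(x)\}.
\end{equation}

\begin{proposition}\label{flat}
For every instance, $\ell_R$ attains its minimum over $F$ at some $z\in V^+$, and $q-\ell_R^*\in\cP$.
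\end{proposition}

\begin{proof}
For $t\in[0,1]^{n\times n}$, consider the affine function
\[
m_t=c^Tx+\sum_{i,j}\bigl((1-t_{ij})\,a_{ij}+t_{ij}\,b_{ij}\bigr).
\]
By the observation above, $q-m_t\in\cP$. Choose $t$ so that the gradient $g=\nabla m_t$ has minimum Euclidean norm, and define $z\in V^+$ by $z_j=\frac12(1-\sgn g_j)$. Then
\[
q-m_t(z)=(q-m_t)+\sum_{j:\,g_j>0}g_j\,x_j+\sum_{j:\,g_j<0}|g_j|\,(1-x_j)\ \in\ \cP.
\]
By \eqref{feas}, we have $m_t(z)\le\ell_R^*\le\ell_R(z)$. It therefore suffices to show that $m_t(z)=\ell_R(z)$.

Fix $(i,j)$. We have $b_{ij}-a_{ij}=\frac12|Q_{ij}|\bigl((x_i-\frac12)\pm(x_j-\frac12)\bigr)$, with the plus sign if and only if $Q_{ij}\ge0$. Hence,
\[
b_{ij}(z)-a_{ij}(z)=-\tfrac14|Q_{ij}|\,(\sgn g_i\pm\sgn g_j),\qquad
\frac{\partial\|g\|^2}{\partial t_{ij}}=|Q_{ij}|\,(g_i\pm g_j).
\]
Whenever $\sgn g_i\pm\sgn g_j$ is nonzero, $g_i\pm g_j$ has the same sign. Thus, if $b_{ij}(z)>a_{ij}(z)$, the derivative is negative, and minimality forces $t_{ij}=1$. Likewise, $b_{ij}(z)<a_{ij}(z)$ forces $t_{ij}=0$. Each summand of $m_t(z)$ therefore equals the corresponding maximum in \eqref{max}.
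\end{proof}

\subsection{Two Descriptions of Exact RLT Relaxations}

Conditions (iii) and (iv) below are the two descriptions given in~\cite{QY}.

\begin{proposition}\label{rlt}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The RLT relaxation is exact.
\item[(ii)] Some $v\in V$ minimizes $\ell_R$ over $F$, that is, $(v,vv^T)$ solves the RLT relaxation.
\item[(iii)] Some $v\in V$ satisfies $\ell_R(v)\le\ell_R(x)$ for all $x\in V^+$.
\item[(iv)] Some $v\in V$ has an RLT certificate.
\end{enumerate}
Any such $v$ solves (BoxQP). The exact instances $(Q,c)$ form a union of $2^n$ polyhedral cones.
\end{proposition}

\begin{proof}
Assume (i), and let $\hat x$ solve (BoxQP). By Proposition~\ref{flat}, $q-\ell_R^*$ is a sum of positive multiples of bound products. It vanishes at $\hat x$, so each of these products has a factor that vanishes at $\hat x$. That factor also vanishes at the vertex $v=\lfloor\hat x\rfloor$. Hence $q(v)=\ell_R^*$ and $q-q(v)\in\cP$, which is (iv) by Lemma~\ref{dict}.

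If (iv) holds, Lemma~\ref{dict} gives $\ell_R^*=q(v)=\ell_R(v)$, which is (ii). Clearly, (ii) implies (iii). If (iii) holds, the point $z$ of Proposition~\ref{flat} gives
\[
\ell^*\le q(v)=\ell_R(v)\le\ell_R(z)=\ell_R^*\le\ell^*.
\]
This proves (i) and the optimality of $v$.

Finally, $\ell_R(x)$ is the least value of $q[x,X]$ over the finitely many $X\in\cS^n$ with every entry at one of its McCormick bounds. For fixed $v$, condition (iii) is thus a finite system of inequalities $q(v)\le q[x,X]$, each linear and homogeneous in $(Q,c)$.
\end{proof}

\subsection{Construction of Instances}

In our notation, Algorithm~1 of~\cite{QY} picks $v\in V$ and $p$ as in \eqref{p} with $p(v)=0$, and returns $q=p-p(0)$. By Lemma~\ref{dict} and Proposition~\ref{rlt}, its possible outputs are precisely the instances with an exact RLT relaxation.

Algorithm~2 of~\cite{QY} instead picks $p\in\cP$ whose linearization vanishes at a designated point of $\cF_R$, and which has positive weights on both $x_k^2$ and $(1-x_k)^2$ for some $k$. Then $p>0$ on $F$, so $q=p-p(0)$ satisfies $\ell_R^*\le-p(0)<\ell^*$.

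\section{Exact SDP-RLT Relaxations}\label{sec:sdp}

In this section, we obtain the remaining description by projecting $q-\ell^*$ onto $\cK$.

\subsection{Description of Exact SDP-RLT Relaxations}

\begin{proposition}\label{sdp}
The SDP-RLT relaxation is exact if and only if some $\hat x\in F$ has an SDP-RLT certificate. In that case, the points with such a certificate are precisely the optimal solutions of (BoxQP).
\end{proposition}

\begin{proof}
By Lemma~\ref{dict}, a certificate at $\hat x$ implies exactness and the optimality of $\hat x$. Conversely, let the relaxation be exact, let $\hat x$ solve (BoxQP), and put $f=q-q(\hat x)$. Then $f[x,X]\ge0$ on $\cF_{RS}$, and we must show that $f\in\cK$.

The cone $\cK$ is closed. Indeed, suppose that $p_\nu+\sigma_\nu$ converges, where $p_\nu\in\cP$ and $\sigma_\nu\in\Sigma$. At $\frac12e$, every bound product is at least $\frac14$ and $\sigma_\nu$ is nonnegative, so the weights in $p_\nu$ are bounded. Along a subsequence, these weights converge, and hence so does $\sigma_\nu$, with a limit in the closed cone $\Sigma$.

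Fix any inner product on $\cQ$, let $r$ be a point of $\cK$ nearest to $f$, and put $L(\phi)=\langle r-f,\phi\rangle$. Comparing $r$ with $r+\epsilon\phi$ for $\phi\in\cK$, and with $(1-\epsilon)r$, for small $\epsilon>0$ shows that $L\ge0$ on $\cK$ and $L(r)=0$. In particular, $L(1)\ge0$ and $L(f)=-\|r-f\|^2$. The linear functional
\[
M(\phi)=\frac{L(\phi)+\phi(\hat x)}{L(1)+1},\qquad\phi\in\cQ,
\]
has $M(1)=1$. Thus $M(\phi)=\phi[\bar x,\bar X]$, where $\bar x_i=M(x_i)$ and $\bar X_{ij}=M(x_ix_j)$. Since $M\ge0$ on $\cK$, we have $(\bar x,\bar X)\in\cF_{RS}$ by \eqref{feas}. Therefore,
\[
0\le M(f)=-\frac{\|r-f\|^2}{L(1)+1},
\]
and $f=r\in\cK$.
\end{proof}

\subsection{Construction of Instances}

A member of $\Sigma$ that vanishes at $\hat x$ has its minimum over $\R^n$ there, so it equals $\frac12(x-\hat x)^TH(x-\hat x)$. Hence, the SDP-RLT relaxation is exact if and only if, for some $\hat x\in F$,
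\[
q=q(\hat x)+p+\tfrac12(x-\hat x)^TH(x-\hat x),\qquad p\in\cP,\quad p(\hat x)=0,\quad H\succeq0.
\]
These are the possible outputs of Algorithm~3 of~\cite{QY}. Algorithm~4 of~\cite{QY} further requires $H\succ0$ and $\hat x\notin V$. The identity then shows that $\hat x$ is the only minimizer of $q$ on $F$. No vertex is optimal, so the RLT relaxation is inexact by Proposition~\ref{rlt}.

\section{Example and Discussion}\label{sec:disc}

In this section, we illustrate Proposition~\ref{flat} and record two consequences, neither of which is used above.

\subsection{Example}

\begin{example}
Let $q=-\frac12x_1^2-2x_1x_2+\frac12x_2^2+x_1+x_2$, as in~\cite[Example~4.1]{QY}. The weights $t_{11}=t_{21}=0$ and $t_{12}=t_{22}=\frac12$ give the constant function $m_t=-\frac14$. Thus $g=0$, $z=\frac12e$, and $\ell_R^*=-\frac14$. The resulting identity is
\[
q+\tfrac14=\tfrac12x_1(1-x_1)+\tfrac12x_1(1-x_2)+\tfrac32(1-x_1)x_2+\tfrac14x_2^2+\tfrac14(1-x_2)^2.
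\]
The last two terms have no common zero, so the RLT relaxation is inexact.
\end{example}

\subsection{Discussion}

It is remarked in~\cite{QY} that, for a given $v$, condition (iii) need only be tested at the $2^n$ points $\frac12(v+v')$, where $v'\in V$. To see this, let $y=\frac12(v+z)$. Obtain $y'$ from $y$ by moving the components $\frac14$ and $\frac34$ to $0$ and $1$, respectively, and obtain $y''$ by moving them to $\frac12$. Then $y'$ and $y''$ are test points with midpoint $y$. Both roundings are nondecreasing and symmetric about $\frac12$, so a function that attains a maximum in \eqref{max} at $y$ also attains it at $y'$ and $y''$. If $v$ passes the test, then
\[
\ell_R(v)\le\tfrac12\bigl(\ell_R(y')+\ell_R(y'')\bigr)=\ell_R(y)\le\tfrac12\bigl(\ell_R(v)+\ell_R(z)\bigr)
\]
by the convexity of \eqref{max}. Hence $\ell_R(v)=\ell_R^*$.

The complexity of recognizing exact instances is raised in~\cite[Section~7]{QY}. For the RLT relaxation with rational data, the test of~\cite{HHS} for binary problems carries over. By \eqref{feas} and Proposition~\ref{flat}, the linear program $\max\{\lambda:q-\lambda\in\cP\}$, which has $O(n^2)$ variables, yields a representation of $q-\ell_R^*$ by bound products. By Proposition~\ref{rlt}, the relaxation is exact if and only if some $v\in V$ is a zero of every product with positive weight. This is an instance of 2-SAT, so RLT exactness can be decided in polynomial time.

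\section{Concluding Remarks}\label{sec:end}

The descriptions of Qiu and \Yildirim\ say that exactness amounts to $q-\ell^*\in\cP$ for the RLT relaxation and to $q-\ell^*\in\cP+\Sigma$ for the SDP-RLT relaxation. We derived each from the first-order condition of one minimum-norm problem. For the SDP-RLT relaxation, this is a standard argument applied directly. The larger saving is for the RLT relaxation, where half-integrality, the multipliers, and the optimal vertex, previously obtained by three separate arguments, all come from one affine underestimator.

\end{document}
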